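# Tail-Adaptive Covariance Estimation without Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance estimation in spectral norm for an arbitrary distribution with finite second moments. We introduce cluster-wise truncation, which discards small groups of observations that are jointly large in one direction. Its deviation bound has a strong term, free of logarithms, and a weak term, which involves only one-dimensional marginals. A lower bound valid for every distribution shows that both terms are needed. At confidence $1-1/n$, a data-driven version runs in polynomial time and is simultaneously minimax over all classes defined by tail or moment bounds on the norm and the marginals. This holds up to a constant under a mild regularity condition, and up to $(\log\log n)^4$ without it. Applications include sharp rates under $2+\epsilon$ moments and a logarithm-free bound for bandable matrices.

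**Keywords:** Adaptation, covariance estimation, heavy-tailed data, nonasymptotics, truncation.

## 1 Introduction

Guarantees for robust covariance estimators are usually tied to one moment condition, fixed in advance. A basic example is the spectrum-wise truncated estimator of Ke et al. (2019, Section 3.2). Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with covariance $\Sigma$, and put $Y=(X_1-X_2)/\sqrt2$ and $m=\lfloor n/2\rfloor$. With probability at least $1-\delta$, its spectral error is at most
$$2\,\big\|\mathbb E(YY^\top)^2\big\|^{1/2}\sqrt{\frac{\log(2d)+\log\delta^{-1}}{m}}.\tag{1}$$
This bound is infinite without fourth moments. When it is finite, both logarithms multiply a parameter that grows with the length of $Y$.

In practice the tails are unknown, so we seek one procedure that is as accurate as the actual tails permit. Theorem 1 replaces (1) with a bound that holds for every distribution having a covariance matrix. Theorem 2 is a lower bound of the same generality. Theorem 3 attains the upper bound with $\delta$ as the only input, in time polynomial in $n$, $d$ and $1/\delta$.

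To illustrate, take $2<q\le4$, put $\gamma=1-2/q$, and let
$$v_q=\big\|\mathbb E\|Y\|^{q-2}YY^\top\big\|^{2/q},\qquad \sigma_q=\sup_{\|u\|=1}\big(\mathbb E|\langle Y,u\rangle|^q\big)^{2/q}\le v_q .$$
Our bound is then of order at most
$$\frac{v_q+\sigma_q\{\log(d\wedge m)+\log\delta^{-1}\}^{\gamma}}{m^{\gamma}}.\tag{2}$$

Section 2 gives an example. Section 3 presents the estimator and the two bounds, Section 4 treats tuning and computation, and Section 5 contains applications. Section 6 discusses limitations. Proofs are in the supplementary material.

### 1.1 Overview of earlier work

Write $t=\log\delta^{-1}$, and let $\mathrm r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$. The bound (1) builds on Minsker (2018). Under bounded kurtosis, Mendelson and Zhivotovskiy (2020) separated the confidence term from the complexity term. Oliveira and Rico (2024) and Abdalla and Zhivotovskiy (2026) then reached the optimal rate $\|\Sigma\|\sqrt{(\mathrm r(\Sigma)+t)/m}$, and also allowed contamination. Bartl and Mendelson (2025) treat general index sets under bounded kurtosis, given approximate $L_2$ distances. Without norm equivalence, Catoni and Giulini (2017, Proposition 4.2) obtain the order $\{\sigma_4^{1/2}(\mathbb E\|Y\|^4)^{1/4}+\sigma_4\sqrt t\}/\sqrt m$. All of these bounds need fourth moments.

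With fewer moments, Tikhomirov (2018) bounds the sample covariance under norm equivalence. The general estimators of Lugosi and Mendelson (2019) and Oliveira and Resende (2023) need no norm equivalence, but their bounds contain the expected error of an empirical mean. Controlling that error by norm truncation and the matrix Bernstein inequality leaves the term $v_q(\log(2d)/m)^\gamma$, which (2) reduces to $v_qm^{-\gamma}$. Cherapanamjeri et al. (2020) compute a variant of the Lugosi–Mendelson estimator in time polynomial in $n$, $d$ and $1/\delta$. Optimality distribution by distribution was studied for scalar means by Dang et al. (2023), and our weak term is a relative of their error function.

Several ideas in the proofs are borrowed.

- Bandeira and van Handel (2016) moved the logarithm onto a weak variance for matrices with independent entries. Bandeira et al. (2026) analyze Gaussian matrices through their action on polynomial chaos. Lemma 2 is in this spirit, with barrier weights inspired by Batson et al. (2012).
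- That the lower tail of a sample covariance needs no truncation was shown under bounded kurtosis by Oliveira (2016).
- Deleting a maximal disjoint family of bad sets is a classical alteration argument (Krivelevich, 1995). It resembles the regularization of sparse graphs (Le et al., 2017), and it enforces a form of resilience (Steinhardt et al., 2018).
- The tuning step is minimum-distance selection (Devroye and Lugosi, 2001).

### 1.2 Notation

We observe i.i.d. copies $Y_1,\dots,Y_m$ of $Y\sim P$ and estimate $\Sigma=\mathbb EYY^\top\ne0$. If the mean of $X$ is known, the $Y_i$ are the centered data. Otherwise take $Y_i=(X_{2i-1}-X_{2i})/\sqrt2$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|Z\|_{L_r}=(\mathbb E\|Z\|^r)^{1/r}$. Suprema over $u$ run over unit vectors. For symmetric $B$, let $B_+$ be its positive part and $\lambda_+(B)=\|B_+\|$, a convex and monotone function of $B$. The letters $c,C$ denote positive absolute constants.

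## 2 Motivating example: outliers that come in groups

Split $\mathbb R^d$ into orthogonal blocks of dimension $k$. Let $Y=RU$, where $U$ is uniform on the unit sphere of a uniformly chosen block, and $R\ge0$ is independent with $\mathbb ER^q=1$. Then $v_q=d^{-2/q}\asymp\sigma_qk^\gamma$. The ratio $\sigma_q/\|\Sigma\|$ is at least of order $(d/k)^\gamma$, so norm equivalence is of little use.

Take $k\asymp\log d$ and $\delta=1/d$. The bounds based on norm truncation are then of order $\sigma_q(\log^2d/m)^\gamma$, while (2) is of order $\sigma_q(\log d/m)^\gamma$.

Heuristically, among many blocks, a few will receive several long and nearly parallel observations. None of these is unusual on its own, and a norm threshold low enough to stop them also biases every other block. This suggests truncating groups.

## 3 Tail-adaptive covariance estimation

### 3.1 Cluster-wise truncated estimator

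We measure the tails by two functionals.

**Definition 1 (Strong and weak moduli).** For $\epsilon>0$, let $s(\epsilon)$ and $w(\epsilon)$ be the solutions $\rho>0$ of, respectively,
$$\Big\|\mathbb E\Big(1\wedge\frac{\epsilon\|Y\|^2}{\rho}\Big)YY^\top\Big\|=\rho,\qquad \sup_u\,\mathbb E\Big(1\wedge\frac{\epsilon\langle Y,u\rangle^2}{\rho}\Big)\langle Y,u\rangle^2=\rho .$$

The left sides are continuous and nonincreasing in $\rho$, and tend to $\|\Sigma\|$ as $\rho\to0$. Hence the solutions exist, are unique, and are nondecreasing in $\epsilon$. Moreover, for $\lambda\ge1$,
$$w\le s\le\|\Sigma\|\le\tfrac54w(1),\qquad s(\lambda\epsilon)\le\sqrt\lambda\,s(\epsilon),\qquad w(\lambda\epsilon)\le\sqrt\lambda\,w(\epsilon).\tag{3}$$
These follow from $(1\wedge z/\rho)z\ge z-\rho/4$ and $1\wedge(\sqrt\lambda\,y)\le\sqrt\lambda\,(1\wedge y)$.

Fix an integer $p\ge1$. For $1\le k\le p$, put
$$L_k=1+\log(p/k),\qquad\theta_k=1+1/L_k\in(1,2],\qquad \bar w_p=\max_{1\le k\le p}L_k^4\,w(k/m).$$

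**Definition 2 (Cluster-wise truncation).** Let $\tau>0$. Draw an independent $N\sim\mathrm{Poisson}(m/2)$, and return $0$ if $N>m$. Otherwise scan the nonempty sets $S\subseteq\{1,\dots,N\}$ with $|S|\le p$, in order of size and then lexicographically. Delete all elements of $S$ if none has been deleted yet and
$$\Big\|\sum_{i\in S}Y_iY_i^\top\Big\|>\tau\theta_{|S|}.$$
With $K$ the set of remaining indices, return $\widehat\Sigma(\tau,p)=(2/m)\sum_{i\in K}Y_iY_i^\top$.

**Theorem 1.** *Let $P$ be any distribution with finite second moments. Suppose that*
$$\tau\ge m\max\{s(1/m),\,e^{24}\bar w_p\}\qquad\text{and}\qquad m\,\mathbb E\big(1\wedge\|Y\|^4/\tau^2\big)\le e^p.\tag{4}$$
*Then $\|\widehat\Sigma(\tau,p)-\Sigma\|_{L_{2p}}\le C\tau/m$.*

*In particular, let $0<\delta<1$ and $p=\lceil\log\{(d\wedge m)/\delta\}\rceil$, and choose $\tau$ with equality in the first condition. Then, with probability at least $1-\delta$,*
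$$\|\widehat\Sigma(\tau,p)-\Sigma\|\le C\{s(1/m)+\bar w_p\}.\tag{5}$$

**Remark 1.** We always have $w(p/m)\le\bar w_p\le(1+\log p)^4w(p/m)$. The extra factor disappears under polynomial decay. Suppose that $w\le\omega$, where for some $\gamma\in(0,1]$ and $L\geq1$,
$$\omega(\lambda p/m)\le L\lambda^\gamma\omega(p/m)\quad\text{for }0<\lambda\le1.\tag{6}$$
Then $\bar w_p\le CL\gamma^{-4}\omega(p/m)$.

**Remark 2.** Since $1\wedge y\le y^{q/2-1}$ for $2<q\le4$, we have $s(\epsilon)\le v_q\epsilon^\gamma$ and $w(\epsilon)\le\sigma_q\epsilon^\gamma$. Thus (5) implies (2), and hence implies (1) up to a constant.

### 3.2 A lower bound for every distribution

Let $\psi:[0,\infty)^2\to[0,\infty)$ be Borel and nondecreasing in each argument, with $\psi(0,0)=0$. Set
$$M_\psi(P)=\sup_u\mathbb E\,\psi\big(\|Y\|,|\langle Y,u\rangle|\big).$$

**Definition 3 (Tail class).** A tail class is the set of laws on $\mathbb R^d$ with finite second moments that satisfy a given collection of constraints $M_\psi\le c_\psi$. The smallest tail class containing $P$ is
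$$\mathcal T(P)=\{Q:M_\psi(Q)\le M_\psi(P)\text{ for all }\psi\}.$$

This covers any combination of moment, Orlicz and tail-probability bounds on the norm and the marginals. The moduli of every $Q\in\mathcal T(P)$ are at most those of $P$.

**Theorem 2.** *Let $P$ have finite second moments, and let $\delta\le1/10$. For every estimator based on $m$ observations, there is a symmetric law $Q\in\mathcal T(P)$ under which, with probability greater than $\delta$, the spectral error is at least*
$$c\,\{s(1/m)+w(m^{-1}\log\delta^{-1})\}.$$
*Here $s$ and $w$ are the moduli of $P$, and the estimator may depend on $P$.*

## 4 Automatic tuning and computation

The threshold in Theorem 1 depends on $P$, and a direct scan visits about $m^p$ sets. We avoid the first problem by comparing candidate estimates on held-out data. We avoid the second by growing the deleted sets one point at a time. Section D gives the full procedure. Running times count real arithmetic operations, with an eigendecomposition charged $O(d^3)$.

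**Theorem 3.** *Let $0<\delta<1$ and $p=\lceil\log(4m/\delta)\rceil$. There is a randomized estimator $\widetilde\Sigma$ that uses only $\delta$ and $Y_1,\dots,Y_{2m}$, and runs in time $Cd^3(m/\delta)^C$, with the following property. For every $P$ with finite second moments, with probability at least $1-\delta$,*
$$\|\widetilde\Sigma-\Sigma\|\le C\{s(1/m)+\bar w_p\}.$$

**Remark 3.** Let $\delta\le\min(1/m,1/10)$, so that $p\le4\log\delta^{-1}$. A tail class $\mathcal P$ contains $\mathcal T(P)$ for each of its members. By (3) and Theorems 2 and 3, the single estimator $\widetilde\Sigma$ therefore attains the minimax deviation over *every* tail class:

- within a factor $CL\gamma^{-4}$, if $\omega=\sup_{P\in\mathcal P}w_P$ satisfies (6);
- within a factor $C(1+\log p)^4$, in all cases.

At the level $\delta=1/n$ recommended by Ke et al. (2019), the second factor is $O((\log\log n)^4)$ and the running time is polynomial.

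## 5 Applications

Throughout this section, $2<q\le4$ and $\gamma=1-2/q$.

### 5.1 Fewer than four moments

**Corollary 1.** *For an integer $1\le k\le d$, consider the laws with $\sigma_q\le\sigma$ and $v_q\le\sigma k^\gamma$. If $\delta\le\min(1/m,1/10)$, the minimax deviation over this class is, up to constants depending only on $q$,*
$$\sigma\min\Big\{1,\frac{k+\log\delta^{-1}}m\Big\}^\gamma.$$
*The estimator $\widetilde\Sigma$ attains it without knowing $q$, $\sigma$ or $k$.*

**Corollary 2.** *Assume that $\|\langle Y,u\rangle\|_{L_q}^2\le\kappa\,u^\top\Sigma u$ for all $u$. For any $0<\delta<1$, a suitable choice of $(\tau,p)$ gives, with probability at least $1-\delta$,*
$$\|\widehat\Sigma(\tau,p)-\Sigma\|\le C_q\,\kappa\|\Sigma\|\Big(\frac{\mathrm r(\Sigma)+\log\delta^{-1}}m\Big)^\gamma.$$

For $q=4$ this is the uncontaminated rate of Oliveira and Rico (2024) and Abdalla and Zhivotovskiy (2026).

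### 5.2 Bandable covariance matrices

Suppose that $\|\Sigma\|\le M_0$ and $\max_j\sum_{i:|i-j|>b}|\Sigma_{ij}|\le Mb^{-\alpha}$ for all $b$. We insert $\widetilde\Sigma$ into the block construction of Ke et al. (2019, Section 5.1).

**Corollary 3.** *Under the assumption of Corollary 2, a polynomial-time estimator has, with probability at least $1-1/m$, spectral error at most*
$$C'\big\{m^{-\alpha\gamma/(\alpha+\gamma)}+(\log d/m)^\gamma\big\},$$
*where $C'$ depends only on $q,\kappa,\alpha,M_0,M$.*

For $q=4$ and $d\ge m^{1/(2\alpha+1)}$, this is the Gaussian minimax rate of Cai et al. (2010). It has no multiplicative logarithm, unlike the bound of Ke et al.

## 6 Discussion

Cluster-wise truncation adapts to arbitrary tails, with the following limitations. We do not know whether $\bar w_p$ can always be replaced by $w(p/m)$. Optimality is shown for $\delta\le1/m$, in the model where the $Y_i$ are observed; pairwise differencing may enlarge $s$ when the mean is unknown. Adversarial contamination is not covered. Finally, the constants and the exponent of the running time are too large for practical use, and we report no simulations.

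## Supplementary Material

Let $h$ be the Huber function: $h(a)=a^2/2$ on $[0,1]$ and $h(a)=a-1/2$ for $a\ge1$. For $a,b\ge0$ and $0\le\lambda\le1$,
$$\lambda^2h(a)\le h(\lambda a)\le\lambda h(a),\qquad h(a)\le a(1\wedge a),\qquad (1\wedge b)\,a\le h(a)+h(b).\tag{7}$$
The last inequality follows from convexity, since $h'(b)=1\wedge b$ and $bh'(b)-h(b)\le h(b)$.

### A. A one-sided inequality for rank-one sums

**Lemma 1.** *Let $x_1,\dots,x_M$ be nonzero vectors. To each $S\subseteq\{1,\dots,M\}$ one can assign weights $\omega_i(S)>0$, $i\in S$, and a matrix $G_S\succeq0$ of trace $|S|$, such that*
$$\sum_{i\in S}\omega_i(S)x_ix_i^\top\preceq I,\qquad \frac1{\omega_i(T\cup\{i\})}\le4\big(\|x_i\|^2+x_i^\top G_Tx_i\big)\quad(i\notin T).$$

*Proof.* Let $\omega(S)$ maximize
$$\log\det\Big(I-\sum_{i\in S}\omega_ix_ix_i^\top\Big)+\sum_{i\in S}\log\omega_i$$
over the positive weights that keep the matrix positive definite. The domain is bounded and the objective tends to $-\infty$ at its boundary, so the maximum $\Lambda_S$ is attained.

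Let $R_S$ be the inverse of the matrix at the maximizer, and put $G_S=R_S-I\succeq0$. Stationarity gives $\omega_ix_i^\top R_Sx_i=1$. Hence $\operatorname{tr}G_S=\sum_{i\in S}\omega_ix_i^\top R_Sx_i=|S|$.

Let $S=T\cup\{i\}$ and $y=x_i^\top R_Tx_i$. Dropping $x_i$ increases the determinant, so $\Lambda_S\le\Lambda_T+\log\omega_i(S)$. Extending $\omega(T)$ by $\omega_i=1/(2y)$ halves the determinant, so $\Lambda_S\ge\Lambda_T-\log(4y)$. Together these give $1/\omega_i(S)\le4y$. ∎

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_M$ be independent Bernoulli variables of mean $\pi\le1/4$, and let $B=\sum_i(\pi-\zeta_i)x_ix_i^\top$. Put*
$$V=\Big\|\pi\sum_i\|x_i\|^2x_ix_i^\top\Big\|,\qquad W=\sup_u\frac\pi p\sum_ih\big(p\langle x_i,u\rangle^2\big).$$
*Then $\mathbb E\operatorname{tr}B_+^{2p}\le(1+4V+16W)^{2p-2}\,\pi\sum_i\|x_i\|^4$.*

*Proof.* We may assume that all $x_i\ne0$.

*Step 1: a quadratic form bound.* Expand a function $f:\{0,1\}^M\to\mathbb R^d$ as $\sum_Tf_T\chi_T$, in the orthonormal basis $\chi_T=\prod_{i\in T}(\zeta_i-\pi)/\sqrt{\pi(1-\pi)}$. For $i\notin T$, abbreviate $a=\langle x_i,f_T\rangle$, $b=\langle x_i,f_{T\cup\{i\}}\rangle$ and $\omega=\omega_i(T\cup\{i\})$. Then
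$$\mathbb E\langle f,Bf\rangle=\sum_T\sum_{i\notin T}\big\{-2\sqrt{\pi(1-\pi)}\,ab-(1-2\pi)b^2\big\}\le\sum_T\sum_{i\notin T}\Big\{\omega b^2+\frac{\pi a^2}{\omega+1/2}\Big\}.$$
By Lemma 1, the terms $\omega b^2$ sum to at most $\sum_S\|f_S\|^2$. Write $G_T=|T|D_T$, with $D_T\succeq0$ of trace one. Lemma 1 also gives
$$\frac1{\omega+1/2}\le4\|x_i\|^2+4\Big(1+\frac{|T|}p\Big)\big(1\wedge p\,x_i^\top D_Tx_i\big).$$
The matrix $D_T$ is a convex combination of matrices $uu^\top$. So (7) and the convexity of $h$ show that, for unit $u$,
$$\pi\sum_i\big(1\wedge p\,x_i^\top D_Tx_i\big)\langle x_i,u\rangle^2\le2W.$$
Consequently,
$$\mathbb E\langle f,Bf\rangle\le\sum_T\big(1+4V+8W+8W|T|/p\big)\|f_T\|^2.\tag{8}$$
Summing over columns extends (8) to matrix-valued $f$, with the Frobenius norm.

*Step 2: the average degree of $B_+^r$.* Fix a real $r\in[1,p]$. Put $\varphi(y)=y_+^r$ and $\Phi(y)=\frac{r^2}{2r-1}y_+^{2r-1}$. Since $\Phi'=(\varphi')^2$, the Cauchy–Schwarz inequality gives
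$$\{\varphi(y)-\varphi(y')\}^2\le(y-y')\{\Phi(y)-\Phi(y')\}.$$
Let $B_i^0$ and $B_i^1$ be $B$ with $\zeta_i$ set to $0$ and $1$, so that $B_i^0-B_i^1=x_ix_i^\top$. Apply the last inequality to each pair of eigenvalues of these two matrices. Summing, with the squared inner products of the eigenvectors as weights, yields
$$\|\varphi(B_i^0)-\varphi(B_i^1)\|_{\rm F}^2\le x_i^\top\{\Phi(B_i^0)-\Phi(B_i^1)\}x_i .$$
For $f=\varphi(B)$ it follows that
$$\sum_T|T|\,\|f_T\|_{\rm F}^2=\pi(1-\pi)\sum_i\mathbb E\|\varphi(B_i^0)-\varphi(B_i^1)\|_{\rm F}^2\le\mathbb E\operatorname{tr}B\Phi(B)\le p\,\mathbb E\operatorname{tr}B_+^{2r}.$$
Now (8) gives $\mathbb E\operatorname{tr}B_+^{2r+1}\le(1+4V+16W)\,\mathbb E\operatorname{tr}B_+^{2r}$. Iterate over $2r=2,\dots,2p-1$, and use $\mathbb E\operatorname{tr}B^2\le\pi\sum_i\|x_i\|^4$. ∎

### B. Proof of Theorem 1

#### B.1 Reduction to a Poisson process

Extend the sample to an infinite sequence, and for now run the scan even when $N>m$. The vectors $Y_i/\sqrt\tau$, $i\le N$, form a Poisson process $\eta$ whose intensity $\mu$ is $m/2$ times the law of $Y/\sqrt\tau$.

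We may equivalently order the points by independent uniform labels, which also distinguish repeated vectors. Give each point an independent uniform sign $\xi_x$, which the scan ignores. Write
$$A_S=\sum_{x\in S}xx^\top,\qquad\Sigma_\mu=\int xx^\top d\mu,\qquad\phi_k(y)=\frac2k\,h(4L_k^4ky^2).$$
The conditions (4) imply
$$\int(1\wedge\|x\|^2)xx^\top d\mu\preceq I,\qquad\int(1\wedge\|x\|^4)\,d\mu\le e^p,\tag{9}$$
$$\int\phi_k(\langle x,z\rangle)\,d\mu\le e^{-20}\|z\|^2/8\qquad(\|z\|^2\le8,\ 1\le k\le p).\tag{10}$$
To check (10), write $z=\|z\|u$ and $\rho=w(k/m)$. Set $a=k\langle Y,u\rangle^2/(m\rho)$ and $\lambda=4L_k^4m\rho\|z\|^2/\tau$, so that $\lambda\le e^{-20}\|z\|^2/8$. By (7) and Definition 1, the integral equals
$$(m/k)\,\mathbb Eh(\lambda a)\le\lambda\,(m/k)\,\mathbb E\,a(1\wedge a)\le\lambda.$$
Taking $k=p$ in (10) gives, in particular,
$$\sup_u\frac4p\int h(p\langle x,u\rangle^2)\,d\mu\le1.\tag{11}$$

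We shall prove that $\|A_K-\Sigma_\mu\|_{L_{2p}}\le C$.

#### B.2 Clusters are rare

Call a set $S$ with $1\le|S|\le p$ a *cluster* if $\|A_S\|>\theta_{|S|}$, while $\|A_T\|\le\theta_{|T|}$ for all nonempty $T\subsetneq S$. Every deleted set is a cluster, because smaller sets are scanned first. Define
$$\nu(x)=\sum_{k=1}^p\frac1{(k-1)!}\int\mathbf 1\{(x,x_2,\dots,x_k)\text{ is a cluster}\}\,d\mu^{k-1}.$$

**Lemma 3.** $\nu(x)\le2(1\wedge\|x\|^2)$.

*Proof.* The term $k=1$ is at most $1\wedge\|x\|^2$. Fix $k\ge2$. For a set $T$ of $j\le k$ points with a distinguished root, and for $a\in\mathbb R^T$, let
$$F_T(a)=\sum_{(x_1,\dots,x_j)}\ \prod_{l=2}^j\phi_k\Big(\Big\langle x_l,\sum_{i<l}a_{x_i}x_i\Big\rangle\Big).$$
The sum is over the orderings of $T$ that start at the root. If some proper subset $T'$ has $\|A_{T'}\|>2$, set $F_T=0$ instead. Let $\bar F_T$ be the average of $F_T$ over the ball of radius $2$.

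*Step 1: $\bar F_T$ is small on average.* By symmetry, all orderings have the same integral. For one ordering, keep only the norm constraints on proper initial segments. These give $\|\sum_{i<l}a_{x_i}x_i\|^2\le8$. Integrating out $x_j,x_{j-1},\dots,x_2$ in turn with (10), we find that for a root $x$ and $j\ge2$,
$$\frac1{(j-1)!}\int\bar F_T\,d\mu^{j-1}\le e^{-20(j-1)}(1\wedge\|x\|^2).\tag{12}$$

*Step 2: $F_S$ is large somewhere when $S$ is a cluster.* Let $S$ be a cluster of size $k$, and let $c$ be a top unit eigenvector of its Gram matrix. Put $z_T=\sum_{x\in T}c_xx$, so that $\langle z_T,z_S\rangle=\|A_S\|\|c_T\|^2$.

For $1\le j<k$ we have $\log(k/j)\ge(k-j)/k$, and therefore
$$\theta_k-\theta_j=\frac{\log(k/j)}{L_k\{L_k+\log(k/j)\}}\ge\frac{k-j}{2L_k^2k}.$$
If $T\subset S$ has $j$ points, then $\|z_T\|^2\le\theta_j\|c_T\|^2$. The same argument applies to $S\setminus T$. Hence
$$\langle z_T,z_{S\setminus T}\rangle\ge\frac{k-j}{2L_k^2k}\|c_T\|^2\qquad\text{and}\qquad\langle z_T,z_{S\setminus T}\rangle\ge\frac{j}{2L_k^2k}\|c_{S\setminus T}\|^2.$$
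Averaging with weights $j/k$ and $(k-j)/k$ gives $\langle z_T,z_{S\setminus T}\rangle\ge r_j/(2L_k^2)$, where $r_j=j(k-j)/k^2$. By Cauchy–Schwarz, $4L_k^4\sum_{x\in S\setminus T}\langle x,z_T\rangle^2\ge r_j^2$. Pad this sum with zeros to $k$ terms and apply Jensen's inequality:
$$\sum_{x\in S\setminus T}\phi_k(\langle x,z_T\rangle)\ge2h(r_j^2)=r_j^4.$$

Now order $S$ at random. Start from the root and, given the current set $T$, choose the next point with probability proportional to $\phi_k(\langle x,z_T\rangle)$. We have $r_j\le1$ and $\prod_{j<k}r_j=(k!/k^k)^2\ge e^{-2(k-1)}$. So every rooted $T\subseteq S$ satisfies
$$\mathbb P(T\text{ is an initial segment})\le e^{8(k-1)}F_T(c_T).\tag{13}$$
In particular, $F_S(c)\ge e^{-8(k-1)}$.

*Step 3: from one point to the average.* Let $T\subseteq S$ be rooted, with $j$ points and $F_T(c_T)>0$. Let $a$ be uniform in the unit ball around $c_T$, which occupies a fraction $2^{-j}$ of the ball of radius $2$.

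For a linear form $\ell$ with $\ell(c_T)\ne0$, the variable $\ell(a)/\ell(c_T)-1$ has a symmetric unimodal density. This density is at most $1/(2|y|)$ at $y$. Hence $\mathbb P(|\ell(a)/\ell(c_T)|\le y)\le2y$ for $y>0$, and the negative part of $\log|\ell(a)/\ell(c_T)|$ has mean at most $2$.

By (7), $\phi_k(\lambda y)\ge(1\wedge\lambda^4)\phi_k(y)$. Apply Jensen's inequality over the orderings, weighted by their contributions to $F_T(c_T)$. This gives
$$F_T(a)\ge e^{-\Gamma(a)}F_T(c_T),\qquad\text{where }\Gamma\ge0\text{ and }\mathbb E\Gamma\le8(j-1).\tag{14}$$
For $T=S$, we conclude that $\bar F_S\ge2^{-k}e^{-16(k-1)}\ge(4e^{16})^{-(k-1)}$.

By (12), the $k$th term of $\nu(x)$ is thus at most $(4e^{-4})^{k-1}(1\wedge\|x\|^2)$. Summing over $k$ completes the proof. ∎

#### B.3 Two conditional inequalities

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For measurable $g\ge0$,
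$$\mathbb E\sum_{S\subseteq\eta,\,|S|=k}g(S,\eta\setminus S)=\frac1{k!}\int\mathbb E\,g(\{x_1,\dots,x_k\},\eta)\,d\mu^k,$$
where the labels and signs of the $x_i$ are also averaged. Let $J=\eta\setminus K$, and let $K_+$ and $K_-$ be the kept points of each sign.

**Lemma 4.** *For measurable $f\ge0$, we have $\mathbb E\big[\sum_{x\in K_-}f(x)\,\big|\,K_+\big]\le\frac12\int f\,d\mu$. Moreover, $\mathbb E[A_J\mid K]\preceq2I$.*

*Proof.* Let $T$ be either one kept point or one deleted set. All other deleted sets are disjoint from $T$. By induction along the scan, the run on $\eta\setminus T$ deletes exactly those other sets. Thus $K(\eta\setminus T)=K(\eta)\setminus T$.

For $g\ge0$, the Mecke formula now gives
$$\mathbb E\,g(K_+)\sum_{x\in K_-}f(x)\le\mathbb E\sum_{x\in\eta,\ \xi_x=-1}f(x)\,g(K_+(\eta\setminus\{x\}))=\frac12\,\mathbb Eg(K_+)\int f\,d\mu .$$
This proves the first claim. Similarly,
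$$\mathbb E\,g(K)\sum_{x\in J}f(x)\le\mathbb E\sum_{\text{clusters }S\subseteq\eta}g(K(\eta\setminus S))\sum_{x\in S}f(x)=\mathbb Eg(K)\int f\nu\,d\mu .$$
Take $f(x)=\langle x,u\rangle^2$, and use Lemma 3 and (9). ∎

#### B.4 The upper deviation

Let $Z=\sum_{x\in K}\xi_xxx^\top$. For integrable $f\ge0$, Lemma 4 gives
$$\sum_{K_+}f-\tfrac12\int f\,d\mu\le\mathbb E\Big[\sum_{x\in K}\xi_xf(x)\,\Big|\,K_+\Big].$$
Also, $\sum_Kf$ is the mean of $2\sum_{K_+}f$ over the signs. By Jensen's inequality, for a family $(f_u)$ of such functions and $r\ge1$,
$$\Big\|\sup_u\Big(\sum_Kf_u-\int f_u\,d\mu\Big)_+\Big\|_{L_r}\le2\,\Big\|\sup_u\Big|\sum_{x\in K}\xi_xf_u(x)\Big|\Big\|_{L_r}.\tag{15}$$
In particular, $\|\lambda_+(A_K-\Sigma_\mu)\|_{L_{2p}}\le2\|Z\|_{L_{2p}}$.

To bound $Z$, define
$$V_K=\Big\|\sum_K\|x\|^2xx^\top\Big\|,\qquad U=\sup_u\sum_Kp\big(\langle x,u\rangle^2\wedge\tfrac2p\big)^2,\qquad H=\sum_\eta(1\wedge\|x\|^4),$$
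and set $\Theta=1+V_K+2U$.

Every $S\subseteq K$ with $|S|\le p$ has $\|A_S\|\le2$. So for each $u$, the $p$ largest values of $\langle x,u\rangle^2$ sum to at most $2$, and each remaining value is at most $2/p$. Also $\|x\|^2\le2$ on $K$, so $\sum_K\|x\|^4\le4H$.

Condition on the unsigned points, and apply Lemma 2 with $\pi=1/4$ to the vectors $x/\Theta^{1/4}$, $x\in K$. Use $h(a)\le a$ for the $p$ largest values and $h(a)\le a^2/2$ for the others. This gives
$$1+4V+16W\le1+(V_K+2U)/\Theta+8/\sqrt\Theta\le10.$$
Realize $\zeta_x$ as $\mathbf 1\{\xi_x=-1\}$ times an independent fair bit. Then $\mathbb E[B\mid\xi]=Z/(4\sqrt\Theta)$. Jensen's inequality and the symmetry of $Z$ yield
$$\mathbb E_\xi\|Z\|^{2p}\le32\,(1600\,\Theta)^{p-1}H.\tag{16}$$

The Mecke formula and (9) give $\mathbb EH^p\le e^p(\|H\|_{L_p}+1)^{p-1}$. Considering the cases $\|H\|_{L_p}\le p$ and $\|H\|_{L_p}>p$ shows that $\|H\|_{L_p}\le e^{p+1}$.

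For $\Theta$ we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\varphi_i$ are $L$-Lipschitz and vanish at zero, then for bounded $D$ and $r\ge1$,
$$\Big\|\sup_{y\in D}\Big|\sum_i\xi_i\varphi_i(y_i)\Big|\Big\|_{L_r}\le2L\,\Big\|\sup_{y\in D}\Big|\sum_i\xi_iy_i\Big|\Big\|_{L_r}.$$
Apply (15) to the families $\mathbf 1\{\|x\|^2\le2\}\|x\|^2\langle x,u\rangle^2$ and $p(\langle x,u\rangle^2\wedge2/p)^2$. By (9) and (11), their integrals are at most $2$ and $1$. As functions of $\langle x,u\rangle^2$, they have Lipschitz constants $2$ and $4$. Therefore $\|\Theta\|_{L_p}\le5+40\|Z\|_{L_p}$.

Hölder's inequality in (16) now gives $\|Z\|_{L_{2p}}^2\le C(1+\|Z\|_{L_{2p}})$. This norm is finite because $\|Z\|\le2N$. Hence $\|Z\|_{L_{2p}}\le C$.

#### B.5 The lower deviation

Let $\mu_0$ and $\eta_0$ be the restrictions of $\mu$ and $\eta$ to the closed unit ball. By (9), $\Sigma_\mu-A_\eta\preceq I+\Sigma_{\mu_0}-A_{\eta_0}$.

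Suppose $\mu_0\neq0$, since otherwise the right side is $I$. Choose points in the ball such that $\pi\sum_{i\le M}\delta_{x_i}\to\mu_0$ weakly as $M\to\infty$, where $\pi=\mu_0(\mathbb R^d)/M$. The matrix $B$ of Lemma 2 then converges in law to $\Sigma_{\mu_0}-A_{\eta_0}$. By equicontinuity, (9) and (11), the quantities $V$, $W$ and $\pi\sum_i\|x_i\|^4$ have limits at most $1$, $1$ and $e^p$. Fatou's lemma gives
$$\mathbb E\lambda_+(\Sigma_{\mu_0}-A_{\eta_0})^{2p}\le21^{2p-2}e^p.$$
Thus $\|\lambda_+(\Sigma_\mu-A_\eta)\|_{L_{2p}}\le C$. By Lemma 4,
$$\Sigma_\mu-A_K=\mathbb E[\Sigma_\mu-A_\eta\mid K]+\mathbb E[A_J\mid K]\preceq\mathbb E[\Sigma_\mu-A_\eta\mid K]+2I.$$
Jensen's inequality gives $\|\lambda_+(\Sigma_\mu-A_K)\|_{L_{2p}}\le C$.

#### B.6 Conclusion

On the event $\{N\le m\}$ we have $\widehat\Sigma-\Sigma=(2\tau/m)(A_K-\Sigma_\mu)$. The complementary event has probability at most $e^{-m/6}$. By (3), its contribution to the $L_{2p}$ norm is at most
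$$\|\Sigma\|e^{-m/(12p)}\le\tfrac54\big(1\vee\sqrt{m/p}\big)e^{-m/(12p)}\,w(p/m)\le C\tau/m.$$
This proves the moment bound.

Under the first condition in (4), taking the trace in Definition 1 shows that $m\,\mathbb E(1\wedge\|Y\|^4/\tau^2)\le d$. This quantity is also at most $m$. So the second condition holds when $p\ge\log(d\wedge m)$, and Markov's inequality gives (5). ∎

### C. Proof of Theorem 2

It suffices to prove the bound for each term separately. Write $R=\|Y\|$ and $A=|\langle Y,u\rangle|$, with $u$ chosen below.

*The weak term.* Let $t=\log\delta^{-1}$, $\rho=w(t/m)$ and $g=1\wedge\{tA^2/(m\rho)\}$. Choose $u$ so that $\mathbb EgA^2=\rho$.

Consider $\xi Ae_1$, where $\xi\in\{0,\pm1\}$ is conditionally symmetric. Let $\mathbb P(\xi\ne0\mid Y)$ equal $1/2$ under $Q_0$ and $1/2-g/4$ under $Q_1$. Both laws lie in $\mathcal T(P)$, and their covariances are $\rho/4$ apart. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
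$$m\,\mathrm{KL}(Q_1\|Q_0)\le m\,\mathbb Eg^2/4\le t/4.$$
Suppose the error were below $\rho/8$ with probability at least $1-\delta$ under both laws. Data processing would then give $m\,\mathrm{KL}(Q_1\|Q_0)\ge(1-\delta)t-\log2>t/4$, a contradiction.

*The strong term.* If $d=1$, then $s=w$ and we are done. Otherwise let $d'=d-1$, $\rho=s(1/m)$ and $g=1\wedge\{R^2/(m\rho)\}$. Choose $u$ so that $\mathbb EgA^2=\rho$.

Let $\Omega$ consist of the first $d'$ coordinates of a uniform unit vector in $\mathbb R^{d+5}$. Let $\xi$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Take $Y,\Omega,\xi$ independent. For $\beta\in\{\pm1\}^{d'}$, let $Q_\beta$ be the law of
$$Y_\beta=\frac\xi4\Big(A,\ R\,\Omega+\frac{gA}{10\sqrt{d'}}\,\beta\Big).$$

We first check that $Q_\beta\in\mathcal T(P)$. We have $\|Y_\beta\|\le R$, and for a unit vector $z=(z_1,z')$,
$$|\langle Y_\beta,z\rangle|\le\max\{A,\,R|\langle\Omega,z'\rangle|\}.$$
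Given $Y$, the variable $R|\langle\Omega,z'\rangle|$ is stochastically smaller than $|\langle Y,U\rangle|$, where $U$ is an independent uniform unit vector in $\mathbb R^d$. Hence
$$\mathbb E\psi\big(\|Y_\beta\|,|\langle Y_\beta,z\rangle|\big)\le\tfrac12\mathbb E\psi(R,A)+\tfrac12\mathbb E\psi(R,|\langle Y,U\rangle|)\le M_\psi(P).$$

The density $f$ of $\Omega$ is proportional to $(1-\|y\|^2)_+^2$. A beta integral shows that its Fisher information for a shift in one coordinate is $2(d'+4)\le10d'$. For a shift of length $a$, the squared Hellinger distance $\int(\sqrt f-\sqrt{f_a})^2$ is therefore at most $10d'a^2/4$.

Suppose that $\beta$ and $\beta'$ differ in one coordinate. Conditioning on $(Y,\xi)$, the squared Hellinger distance between $Q_\beta$ and $Q_{\beta'}$ is at most
$$\tfrac1{10}\,\mathbb E\big[g^2A^2R^{-2}\mathbf 1\{R>0\}\big]\le\frac1{10m}.$$
The total variation distance between the $m$-fold products is thus below $1/2$.

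Below the diagonal, the first column of the covariance of $Q_\beta$ is $\rho\beta/(320\sqrt{d'})$. Take $\beta$ uniform, and guess its entries by the signs of the corresponding entries of the estimator. Each guess is wrong with probability at least $1/4$. So with probability at least $1/7>\delta$, at least $d'/8$ guesses are wrong. On that event the spectral error is at least $\rho/(320\sqrt8)$. ∎

### D. Proof of Theorem 3

Put $\delta'=\delta/4$, so that $m/\delta'\le e^p$. If $100p>m$, return $0$. This suffices, since then $\|\Sigma\|\le13\,w(p/m)$ by (3).

Otherwise let $\tau_*$ be the smallest integer power of $2$ satisfying (4). By Theorem 1, the estimator $\widehat\Sigma(\tau_*,p)$ computed from $Y_1,\dots,Y_m$ obeys (5) with probability at least $1-\delta'$.

*Step 1: finding the clusters.* Given $\tau$, rescale as in Section B. For each $k\in\{2,\dots,p\}$ and each root, accept the singleton. Then test, once each, all sets $T$ with $|T|\le k$ obtained by adding one point to an accepted set. To test $T$, draw $\ell=2^{p+3}p$ uniform points $a$ from the ball of radius $2$, and accept if $F_T(a)\ge e^{-25p}$ for one of them. Given the Gram matrix, a recursion over subsets evaluates $F_T(a)$ in $C^p$ operations.

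Finally, run the scan on the singletons and accepted sets only. If every cluster was accepted, the output is exactly $\widehat\Sigma(\tau,p)$.

We analyze this search at $\tau=\tau_*$. Let $S$ be a rooted cluster of size $k\ge2$. It has at most $2^{p-1}$ rooted subsets. By (13) and a union bound, some ordering of $S$ satisfies $F_T(c_T)\ge2^{-p}e^{-8p}\ge e^{-9p}$ for all its initial segments $T$.

By (14) and Markov's inequality, one draw accepts such a $T$ with probability at least $2^{-p-1}$. So $S$ is missed with probability at most $pe^{-4p}$. The expected number of clusters is at most $\int\nu\,d\mu\le m$. Hence the probability of missing any cluster is at most $mpe^{-4p}\le\delta'$.

Given the data, a set $T$ passes its test with probability at most $\ell e^{25p}\bar F_T$. By (12), the expected number of accepted sets of size at least two is at most $mp\,\ell e^{25p}$. The expected running time is therefore at most $Cd^2(m/\delta)^C$. We abort any run that exceeds $1/\delta'$ times this bound. At $\tau_*$ this has probability at most $\delta'$.

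*Step 2: a short list.* Suppose that $\tau$ lies in none of the intervals $[\|Y_i\|^2/2,\ p\|Y_i\|^2)$. Then the scan deletes exactly the points with $\|Y_i\|^2>2\tau$. There are at most $m+1$ estimates of this form, and we list them all.

The intervals contain at most $m(2+\log_2p)$ powers of $2$. We run Step 1 at each of these, always with the same $N$, and list the outputs. If $N>m$, the list is $\{0\}$. The resulting list $\Sigma_1,\Sigma_2,\dots$ has at most $4mp$ members. It contains $\widehat\Sigma(\tau_*,p)$ with probability at least $1-2\delta'$.

*Step 3: selection.* For each pair $(a,b)$, take a unit vector $u$ with $|u^\top(\Sigma_a-\Sigma_b)u|=\|\Sigma_a-\Sigma_b\|$. Let $\mathcal U$ be the set of these vectors. Form $100p$ disjoint blocks of size $l=\lfloor m/(100p)\rfloor$ from $Y_{m+1},\dots,Y_{2m}$. Let $\hat y(u)$ be the median of the block means of $\langle Y_i,u\rangle^2$.

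Put $\rho=w(1/l)$, and split $\langle Y,u\rangle^2$ according to whether it exceeds $l\rho$. By Definition 1, the lower part has second moment at most $l\rho^2$, and the upper part has mean at most $\rho$. A block mean therefore has expected absolute error at most $3\rho$.

By the inequalities of Markov and Hoeffding, $|\hat y(u)-u^\top\Sigma u|\le12\rho$ with probability at least $1-e^{-12p}$. The set $\mathcal U$ is independent of the blocks, and $(4mp)^2e^{-12p}\le\delta'$. So this bound holds on all of $\mathcal U$ with probability at least $1-\delta'$.

Let $\widetilde\Sigma$ be a member of the list minimizing $\max_{u\in\mathcal U}|u^\top\Sigma_au-\hat y(u)|$. Evaluating at the vector attached to the pair $(\widetilde\Sigma,\Sigma_a)$ gives, for every $a$,
$$\|\widetilde\Sigma-\Sigma_a\|\le2\big(\|\Sigma_a-\Sigma\|+12\rho\big).$$
Hence $\|\widetilde\Sigma-\Sigma\|\le3\min_a\|\Sigma_a-\Sigma\|+24\rho$. Finally, $\rho\le\sqrt{200}\,w(p/m)$ by (3). The failure probabilities sum to $4\delta'=\delta$. ∎

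### E. Proofs for Section 5

*Proof of Corollary 1.* If $100p>m$, then $\widetilde\Sigma=0$ and the error is $\|\Sigma\|\le\sigma$. Otherwise the upper bound follows from Theorem 3, Remarks 1 and 2, and $s\le\sigma$.

For the lower bound, put $t=\log\delta^{-1}$ and $\pi=1\wedge\{(k+t)/m\}$. With probability $\pi$, let $Y$ be uniform on the sphere of squared radius $k\sigma\pi^{-2/q}/2$ in $\mathbb R^k$. Otherwise let $Y=0$. This law belongs to the class, and $\|\Sigma\|=\sigma\pi^\gamma/2$.

Direct substitution gives $s(\pi/k)=\|\Sigma\|$. The argument for (3), applied on $\{Y\ne0\}$, gives $w(\pi)\ge\frac45\|\Sigma\|$. Since $k/m\ge\pi/2$ or $t/m\ge\pi/2$, (3) yields $s(1/m)+w(t/m)\ge c\|\Sigma\|$. Now apply Theorem 2. ∎

*Proof of Corollary 2.* Write $r=\mathrm r(\Sigma)$. We have $\sigma_q\le\kappa\|\Sigma\|$. Minkowski's inequality gives $\mathbb E\|Y\|^q\le(\kappa\operatorname{tr}\Sigma)^{q/2}$, and Hölder's inequality then gives $v_q\le\kappa\|\Sigma\|r^\gamma$.

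Take $p=\lceil\log(r/\delta)\rceil$ and $\tau=C_q\kappa\|\Sigma\|(r+p)^\gamma m^{2/q}$. The first condition in (4) follows from Remarks 1 and 2. The second holds because $m\,\mathbb E\|Y\|^q/\tau^{q/2}\le r$. Theorem 1 and Markov's inequality finish the proof. ∎

*Proof of Corollary 3.* Split the coordinates into consecutive intervals $I_j$ of length $b=\lceil m^{\gamma/(\alpha+\gamma)}\rceil$, the last possibly shorter, and add an empty interval at each end. Estimate the principal blocks on $I_j\cup I_{j+1}$ and on $I_j$ by Theorem 3, with $\delta=1/(3md)$. Subtract the sum of the second family of estimates from the sum of the first.

The same combination of the true blocks is the block-tridiagonal part of $\Sigma$. By the row-sum bound, it is within $Mb^{-\alpha}$ of $\Sigma$. The remaining error is a sum of three block-diagonal matrices. Each block has $\sigma_q\le\kappa M_0$ and $v_q\le\kappa M_0(2b)^\gamma$. By a union bound, with probability at least $1-1/m$ the total error is at most
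$$Mb^{-\alpha}+C'\Big(\frac{b+\log(md)}m\Big)^\gamma.$$
The choice of $b$ gives the claim. ∎
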